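# The Gamma-completion of conductivities with bounded total resistivity in dimension n ≥ 3

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. — Dans un domaine lipschitzien borné de $\mathbb R^n$, $n\ge3$, on détermine le complété, pour la Γ-convergence, de l'ensemble des conductivités $u$ telles que $\int 1/u\le c$. Il est constitué des formes markoviennes qui vérifient une inégalité de variation totale pour chaque champ de vecteurs monotone. Les champs linéaires ne suffisent pas, même à une constante près. On en déduit le problème de contrôle relaxé pour les coûts convexes, continus et à croissance linéaire en $1/u$.

ABSTRACT. — In a bounded Lipschitz domain of $\mathbb R^n$, $n\ge3$, we determine the completion, for Γ-convergence, of the set of conductivities $u$ with $\int 1/u\le c$. It consists of the Markov forms which satisfy a total variation inequality for every monotone vector field. Linear fields are not enough, even up to a constant. We deduce the relaxed control problem for costs which are convex, continuous and of linear growth in $1/u$.

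## 1. Introduction and preliminary results

Consider the optimal control problem

$$\min\Big\{\int_\Omega\big[\beta(1/u)+j(x,y)\big]dx:\ u\in U_c,\ -\operatorname{div}(uDy)=f\text{ in }\Omega,\ y=0\text{ on }\partial\Omega\Big\},\tag{1.1}$$

where $U_c$ is the set of conductivities $u$ whose total resistivity $\int_\Omega dx/u$ is at most $c>0$. For $n=1$ this is one of the examples of Belloni, Buttazzo and Freddi [4], who relax control problems by completing the set of controls with respect to the Γ-convergence of the energies. Using [9], they find that the completion $\widehat U_c$ is the set of measures $\mu$ of mass at most $c$. The measure $\mu$ is the limit of the resistivities, and it determines the limit energy, which is $\int|dy'/d\mu|^2d\mu$.

We ask what $\widehat U_c$ is in higher dimension, where $\mu$ no longer determines the energy. In other words, how much resistivity is needed to produce a given limit energy, and where must it be placed?

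Limits of diffusion energies are Dirichlet forms (Mosco [15]), and they may be nonlocal (see Bellieud and Bouchitté [3]). The closest earlier result is due to Camar-Eddine and Seppecher [10]: for $n\ge3$, with no constraint on the coefficients, the Markov property is essentially the only restriction on the limit. The constraint in $U_c$ adds the obvious condition $|Dy|(\overline\Omega)^2\le cE(y)$, and one might expect no other. This is not so. We prove that, for $n\ge3$, a Markov form $E$ belongs to $\widehat U_c$ if and only if

$$V_\phi(y)(\overline\Omega)^2\le c\,E\big(y,\phi(y)\big)\tag{1.2}$$

for every $k$, every $\mathbb R^k$-valued $y$ of finite energy, and every monotone field $\phi$ on $\mathbb R^k$ in the class $\mathcal K_k$ defined below (Theorem 2.8). Here $V_\phi(y)$ is the total variation of $y$ in the Riemannian metric given by the symmetric part of $D\phi$. More precisely, Theorem 2.7 describes all pairs formed by a limit energy and a limit resistivity, and Corollary 2.9 gives the relaxation of (1.1).

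Three examples follow. If the limit resistivity does not charge sets of finite $\mathcal H^{n-1}$ measure, it is enough to test with $\phi=\mathrm{id}$. In general, a form may satisfy the obvious condition and still require infinite total resistivity. Finally, for bounded $f\ge0$, the states of the relaxed problem are described by one inequality on their level sets.

Two ingredients come from other problems. The duality between monotone fields and nonnegative pair interactions, and the use of Kirszbraun's theorem in it, appear in the work of Bouchitté, Mattei, Milton and Seppecher [6] on cable webs. The geodesic distance of a monotone field was used by Bołbotowski and Bouchitté [5] for optimal membranes.

Throughout the paper $\Omega$ is a bounded connected open subset of $\mathbb R^n$ with Lipschitz boundary, and $n\ge3$. States are extended by zero, $BV$ means $BV(\mathbb R^n)$, and Γ-limits are taken in $L^1(\Omega)$. We denote by $\mu=\mu^a dx+\mu^s$ the Lebesgue decomposition of a finite nonnegative measure on $\overline\Omega$, and by $\rightharpoonup$ weak\* convergence. We agree that $0/0=0$. For a second such measure $\lambda$ we set

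$$I(\lambda,\mu)=\sup\Big\{2\int\theta\,d\lambda-\int\theta^2d\mu:\ \theta\in C(\overline\Omega),\ \theta\ge0\Big\}.\tag{1.3}$$

This equals $\int(d\lambda/d\mu)^2d\mu$ if $\lambda\ll\mu$, and $+\infty$ otherwise.

For a quadratic form $E:L^1(\Omega)\to[0,+\infty]$ we denote by $D(E)$ its domain, not necessarily dense, and by $E(\cdot,\cdot)$ its bilinear form. On vector functions we sum over the components. We call $E$ a *Markov form* if it is lower semicontinuous and $E(T(y))\le E(y)$ for every 1-Lipschitz map $T$ between Euclidean spaces with $T(0)=0$. This is the vector version of the contraction property of Dirichlet forms.

A *conductivity* is a positive function $u$ with $u,1/u\in L^1(\Omega)$. Its energy is the Markov form

$$E_u(y)=\int_\Omega u|Dy|^2dx\quad\text{if }y\in W^{1,1}_0(\Omega),\qquad E_u(y)=+\infty\quad\text{otherwise}.$$

Let $\mathcal S_c$ be the class of Markov forms with $D(E)\subset BV$ and $|Dy|(\overline\Omega)^2\le cE(y)$. It contains $E_u$ for $u\in U_c$. For $g\in L^2$, let $R_Eg$ be the minimum point of $E(\psi)+\|\psi-g\|_2^2$.

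THEOREM 1.1. — *The class $\mathcal S_c$ is compact and metrizable for Γ-convergence. Moreover:*

*i) if $g$ is bounded, then $R_Eg$ is bounded and depends continuously, in $L^2$, on $E\in\mathcal S_c$;*

*ii) a Markov form $E$ is determined by the values of $R_E$ on a dense subset of $L^2$.*

These are standard consequences of [11, Theorems 10.22 and 11.10] and of truncation. For ii), note that $E(y)+\|y\|_2^2=\sup_g\int(2gy-gR_Eg)$ on $L^2$, and that $E(y)$ is the limit of the energies of the truncations of $y$. We identify $\widehat U_c$ with the closure of $\{E_u:u\in U_c\}$ in $\mathcal S_c$.

Let $\mathcal K_k$ be the cone of smooth maps $\phi:\mathbb R^k\to\mathbb R^k$ such that $\phi(0)=0$, $D\phi$ is bounded, and the symmetric part $S_\phi$ of $D\phi$ is uniformly positive definite. Let $d_\phi$ be the geodesic distance of the metric $S_\phi$. For a Sobolev map $v$ we write

$$|Dv|_\phi^2=S_\phi(v)Dv:Dv,\qquad\text{so that}\qquad E_u(v,\phi(v))=\int_\Omega u|Dv|_\phi^2dx.$$

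For $y\in BV^k$, let $\sigma|\widetilde Dy|$ be the polar decomposition of the diffuse part of $Dy$, let $\tilde y$ be the approximate limit of $y$, and let $J_y$ be its jump set. We define the measure

$$V_\phi(y)=\big(S_\phi(\tilde y)\sigma:\sigma\big)^{1/2}|\widetilde Dy|+d_\phi(y^+,y^-)\,\mathcal H^{n-1}\llcorner J_y.$$

It is comparable to $|Dy|=V_{\rm id}(y)$, so it has no atoms.

The next result is a particular case of the relaxation theorem of Fonseca and Müller [13]; see also Aviles and Giga [1]. The surface density of [13] reduces here to $d_\phi$, by slicing in the normal direction.

THEOREM 1.2. — *For every open ball $O\subset\mathbb R^n$,*

$$V_\phi(y)(O)=\min\Big\{\liminf_h\int_O|Dv_h|_\phi\,dx:\ v_h\in W^{1,1}(O)^k,\ v_h\to y\text{ in }L^1\Big\}.$$

Consequently, if $v_h\to y$, every weak\* cluster point of $|Dv_h|_\phi dx$ is at least $V_\phi(y)$, with equality along an optimal sequence.

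We shall use twice the following elementary fact.

(1.4) *If $K\subset\mathbb R^k$ is compact and convex and $O\supset K$ is open, there is a smooth field $\pi$ with $D\pi$ symmetric, bounded and nonnegative, such that $\pi=0$ on $K$ and $D\pi\ge\mathrm{Id}$ outside $O$.*

Indeed, finitely many closed balls containing $K$ have their intersection in $O$. For each of them take a smooth radial convex function which vanishes on the ball, has positive definite Hessian outside it, and is quadratic in the radius at infinity. Then $\pi$ is a large multiple of the gradient of their sum.

## 2. Identification of the completion and relaxation

We call a pair $(E,\mu)$ *attainable* if there are conductivities $u_h$ such that $E_{u_h}$ Γ-converges to $E$ and $dx/u_h\rightharpoonup\mu$.

PROPOSITION 2.1. — *If $(E,\mu)$ is attainable, then $E$ is a Markov form, $D(E)\subset BV$, and*

$$I\big(V_\phi(y),\mu\big)\le E\big(y,\phi(y)\big)\qquad\forall\,k\ge1,\ y\in D(E)^k,\ \phi\in\mathcal K_k.\tag{2.1}$$

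*Proof.* — The first two assertions follow from Theorem 1.1. Let $y_h\to y$ with $E_{u_h}(y_h)\to E(y)$. The maps $\phi(y_h)$ have bounded energy. Applying the Γ-liminf inequality to $y_h+t\phi(y_h)$ and letting $t\to0^\pm$, we get $E_{u_h}(y_h,\phi(y_h))\to E(y,\phi(y))$. For continuous $\theta\ge0$ we have

$$E_{u_h}(y_h,\phi(y_h))\ge2\int\theta|Dy_h|_\phi\,dx-\int\frac{\theta^2}{u_h}\,dx.$$

Theorem 1.2 and (1.3) give (2.1). □

For the converse we first treat finitely many loads. Until Proposition 2.6 we fix a measure $\mu$ and two maps $y\in(BV\cap L^\infty(\Omega))^k$ and $f\in L^\infty(\Omega)^k$ such that

$$I\big(V_\phi(y),\mu\big)\le\int_\Omega f\cdot\phi(y)\,dx\qquad\forall\,\phi\in\mathcal K_k.\tag{2.2}$$

We approximate $y$ for one field $\phi$, and then for all fields at once. Next we add a nonlocal term which makes the approximation nearly an equilibrium. This term is finally produced by good conductors, which use no resistivity.

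LEMMA 2.2. — *Let $\phi\in\mathcal K_k$ and let $V_\phi(y)=a\,dx+V^s$ be the Lebesgue decomposition. There are $v_h\in C_c^\infty(\Omega)^k$ such that $v_h\to y$ in $L^1$ and $(|Dv_h|_\phi-a)^+dx\rightharpoonup V^s$.*

*Proof.* — By Theorem 1.2, whenever $v_h\to y$, every cluster point of these measures is at least $V^s$. It is therefore enough to bound their masses asymptotically by $V^s(\overline\Omega)$.

Fix $\varepsilon>0$. The flow of a smooth field transversal to $\partial\Omega$ provides a diffeomorphism $X$, as close to the identity in $C^1$ as we wish, with $\overline\Omega\subset X(\Omega)$. Choose a compact Lebesgue null set $K\subset\overline\Omega$ with $V^s(\mathbb R^n\setminus K)<\varepsilon$. Choose $\eta\in C_c^\infty(X(\Omega);[0,1])$, equal to $1$ on an open set $O\supset K$, whose support $Z$ satisfies $\int_Za<\varepsilon$.

Let $w_h$ be optimal in Theorem 1.2 for a large ball, let $y_h$ be mollifications of $y$, and set $z_h=\eta w_h+(1-\eta)y_h$. Then $z_h\to y$, and $z_h$ has compact support in $X(\Omega)$ for large $h$. With $C$ depending only on $\phi$,

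$$\limsup_h\int_O|Dz_h|_\phi\le V_\phi(y)(Z)\le V^s(\overline\Omega)+\varepsilon,$$

$$\limsup_h\int_{Z\setminus O}|Dz_h|_\phi\le C\,V_\phi(y)(Z\setminus O)\le2C\varepsilon,$$

$$\limsup_h\int_{\mathbb R^n\setminus Z}(|Dz_h|_\phi-a)^+\le C\,V^s(\mathbb R^n\setminus O)\le C\varepsilon.$$

The second line uses $w_h-y_h\to0$ in $L^1$. The third uses the $L^1$ convergence of the mollified absolutely continuous part of $Dy$.

The map $v=z_h\circ X$ has compact support in $\Omega$. If $\Lambda$ is the Lipschitz constant of $X$, then

$$\int(|Dv|_\phi-a)^+\le\Lambda\int(|Dz_h|_\phi-a)^+\circ X+\|\Lambda\,a\circ X-a\|_1.$$

We mollify $v$ and take a diagonal sequence with $\varepsilon\to0$ and $X\to\mathrm{id}$. □

LEMMA 2.3. — *There are conductivities $u_h$, with $u_h,1/u_h\in L^\infty$, and uniformly bounded maps $v_h\in H_0^1(\Omega)^k$ converging to $y$ in $L^2$, such that*

$$dx/u_h\rightharpoonup\mu,\qquad1/u_h\to\mu^a\text{ in measure},\tag{2.3}$$

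$$\limsup_hE_{u_h}\big(v_h,\phi(v_h)\big)\le\int_\Omega f\cdot\phi(y)\,dx\qquad\forall\,\phi\in\mathcal K_k.\tag{2.4}$$

*Proof.* — Let $|y|\le R$ and let $B\subset\mathbb R^k$ be the closed ball with centre $0$ and radius $R+1$. We call $(v,m)$ *admissible* if $v:\Omega\to B$ is Lipschitz with compact support, $m\in L^1$ and $m\ge\mu^a$. For $\tau=(\phi,q)$, with $\phi\in\mathcal K_k$ and $q\in C(\overline\Omega)$ positive, set

$$e_\tau(v,m)=\frac{|Dv|_\phi^2}{m}+q(m-\mu^a),\qquad b(\tau)=\int f\cdot\phi(y)\,dx+\int q\,d\mu^s.$$

Both expressions are linear in $\tau$. Any two densities $e_\tau,e_{\tau'}$ are pointwise comparable, with constants independent of $(v,m)$.

*Step 1. For each $\tau$ there are admissible $(v_h,m_h)$, with $v_h\to y$ in $L^1$, such that $e_\tau(v_h,m_h)dx$ converges to a nonatomic measure of mass at most $b(\tau)$.*

Take $\pi$ from (1.4) for $K=\{|z|\le R\}$ and $O=\operatorname{int}B$, and put $\bar\phi=\phi+\|D\phi\|_\infty\pi$. Then $\bar\phi(y)=\phi(y)$. Write $V_{\bar\phi}(y)=a\,dx+V^s$, and let $w_h$ be given by Lemma 2.2 for $\bar\phi$. Let $v_h$ be the projection of $w_h$ onto $B$, and set

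$$r_h=(|Dw_h|_{\bar\phi}-a)^+,\qquad m_h=\mu^a+r_h/\sqrt q.$$

The choice of $\bar\phi$ gives $|Dv_h|_\phi\le|Dw_h|_{\bar\phi}\le a+r_h$. By the Cauchy–Schwarz inequality,

$$e_\tau(v_h,m_h)\le a^2/\mu^a+2\sqrt q\,r_h.$$

By (2.2), $V_{\bar\phi}(y)=\theta\mu$ with $\int\theta^2d\mu\le\int f\cdot\phi(y)$. Hence the right-hand side converges to the measure $\theta^2\mu^adx+2\sqrt q\,\theta\mu^s$. This measure is nonatomic, since $\theta\mu^s=V^s$, and its mass is at most $b(\tau)$. It remains to extract a subsequence.

*Step 2. Given $\tau_1,\dots,\tau_N$ and $\varepsilon>0$, there is an admissible $(v,m)$ with $\|v-y\|_1<\varepsilon$ and $\int e_{\tau_i}(v,m)<b(\tau_i)+\varepsilon$ for all $i$.*

Consider the admissible sequences such that $v_h\to y$ and each $e_{\tau_i}(v_h,m_h)dx$ converges to a nonatomic measure $\lambda_i$. Let $\Sigma\subset\mathbb R^N$ be the set of the resulting vectors $(\lambda_i(\overline\Omega))_i$. For every nonzero $\alpha\in[0,\infty)^N$, Step 1 applied to $\sum\alpha_i\tau_i$ gives $s\in\Sigma$ with $\alpha\cdot s\le\sum\alpha_ib(\tau_i)$.

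By the separation theorem, the convex hull of $\Sigma$ meets $\{s:s_i<b(\tau_i)+\varepsilon\ \forall i\}$. So there are finitely many such sequences $(v_h^l,m_h^l)$, with limits $\lambda_i^l$, and convex weights $t_l$ such that

$$\sum_lt_l\lambda_i^l(\overline\Omega)<b(\tau_i)+\varepsilon\qquad\forall\,i.$$

By Lyapunov's convexity theorem there is a Borel partition $(A_l)$ of $\overline\Omega$ with $\lambda_i^l(A_l)=t_l\lambda_i^l(\overline\Omega)$ for all $i,l$. Given $\delta>0$, choose compact sets $K_l\subset A_l$ such that $\sum_{i,l}\lambda_i^l$ gives mass less than $\delta$ to the complement of their union. Let $(\eta_l)$ be a smooth partition of unity with $\eta_l=1$ on an open set $O_l\supset K_l$. Define

$$v_h=\sum_l\eta_lv_h^l,\qquad\rho_h=\Big|\sum_lv_h^l\otimes D\eta_l\Big|,\qquad m_h=\sum_l\eta_lm_h^l+\rho_h.$$

These pairs are admissible, $v_h\to y$, and $\rho_h\to0$ in $L^1$. On $O_l$ they coincide with $(v_h^l,m_h^l)$. Everywhere, by the Cauchy–Schwarz inequality,

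$$\frac{|Dv_h|^2}{m_h}\le\sum_l\eta_l\frac{|Dv_h^l|^2}{m_h^l}+\rho_h,$$

so that $e_{\tau_i}(v_h,m_h)\le C\sum_le_{\tau_i}(v_h^l,m_h^l)+C\rho_h$, with $C$ independent of $\delta$. We use this bound on the compact set $\overline\Omega\setminus\bigcup O_l$. Since $\overline{O_l}$ does not meet $K_{l'}$ for $l'\ne l$, we obtain

$$\limsup_h\int e_{\tau_i}(v_h,m_h)\le\sum_l\lambda_i^l(\overline{O_l})+C\delta\le\sum_lt_l\lambda_i^l(\overline\Omega)+(C+1)\delta.$$

It suffices to take $\delta$ small and then $h$ large.

*Step 3.* Apply Step 2 to the initial segments of a sequence $(\tau_i)$ which is dense for the seminorm of $C^1(B)\times C(\overline\Omega)$. We get admissible pairs with $v_h\to y$ and

$$\limsup_h\int e_\tau(v_h,m_h)\le b(\tau)$$

for every $\tau=\tau_i$. In particular $\int(|Dv_h|^2/m_h+m_h)$ is bounded, so the inequality extends to all $\tau$.

Letting $q\to0$ gives (2.4), with $1/m_h$ in place of $u_h$. Letting $\phi\to0$ shows that, along a subsequence, $(m_h-\mu^a)dx$ converges to a measure $\nu\le\mu^s$. We add to $m_h$ nonnegative functions converging weakly\* to $\mu^s-\nu$, which preserves (2.4). Now $m_h-\mu^a$ is nonnegative and converges weakly\* to the singular measure $\mu^s$, so it tends to zero in measure.

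Finally, put $1/u_h=\min\{m_h+\delta_h,1/\delta_h\}$, with $\delta_h>0$ so small that $\|1/u_h-m_h\|_1\to0$ and $\delta_h\int|Dv_h|^2\to0$. Since $u_h\le1/m_h+\delta_h$, both (2.3) and (2.4) hold. □

For a nonnegative $\kappa\in L^\infty(\Omega\times\Omega)$ we set

$$Q_\kappa(\psi)=\iint_{\Omega\times\Omega}\kappa(x,x')|\psi(x)-\psi(x')|^2dx\,dx'.$$

LEMMA 2.4. — *Let $u_h$ be as in Lemma 2.3, and let $g=y+f$. Along a subsequence, there are nonnegative $\kappa_h\in L^\infty(\Omega\times\Omega)$ such that $R_{E_{u_h}+Q_{\kappa_h}}g\to y$ in $L^2$.*

*Proof.* — Write $E_h=E_{u_h}$. By (2.4), $E_h(v_h)$ is bounded.

*Step 1. There are $w_h\in H_0^1(\Omega)^k$, with bounded energy and $\|w_h-v_h\|_\infty\to0$, such that*

$$\|z_h\|_\infty\to0,\quad\sup_hE_h(z_h)<\infty\quad\Longrightarrow\quad E_h(w_h,z_h)\to0.\tag{2.5}$$

Let $\gamma_h(i)=\min\{E_h(w):\|w-v_h\|_\infty\le1/i\}$. Along a subsequence, $\gamma_h(i)\to\gamma(i)$ for every $i$, and $\gamma(i)$ increases to a finite limit $\gamma$. Choose $i_h\to\infty$ with $\gamma_h(i_h)\to\gamma$, and let $w_h$ be the corresponding minimizers. For $z_h$ as in (2.5) and every real $t$,

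$$\liminf_hE_h(w_h+tz_h)\ge\sup_i\gamma(i)=\lim_hE_h(w_h).$$

Expanding the square and letting $t\to0^\pm$ gives (2.5).

*Step 2. Inequality (2.4) holds for $w_h$.*

Put $z_h=v_h-w_h$ and $S_h=S_\phi(w_h)$. Since $S_\phi(v_h)-S_h\to0$ uniformly and $S_h\ge0$,

$$E_h(v_h,\phi(v_h))\ge E_h(w_h,\phi(w_h))+2\int u_h\,Dw_h:S_hDz_h\,dx+o(1).$$

The last integral differs from $E_h(w_h,S_hz_h)$ by at most $C\|z_h\|_\infty E_h(w_h)$. By (2.5) it tends to zero.

*Step 3. If $T_h:\mathbb R^k\to\mathbb R^k$ are 1-Lipschitz, $T_h(0)=0$ and $\phi_h=\mathrm{id}-T_h$, then*

$$\limsup_h\Big[E_h(w_h,\phi_h(w_h))-\int(g-w_h)\cdot\phi_h(w_h)\,dx\Big]\le0.\tag{2.6}$$

Pass to a subsequence which realizes the upper limit and along which $\phi_h\to\phi$ locally uniformly. The integral then tends to $\int f\cdot\phi(y)$. Mollify $\phi$, subtract the value at $0$, and add $\mathrm{id}/i$. This gives 3-Lipschitz fields $\phi^i\in\mathcal K_k$ converging to $\phi$ locally uniformly. By Step 2, if $i(h)\to\infty$ slowly enough,

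$$\limsup_hE_h\big(w_h,\phi^{i(h)}(w_h)\big)\le\int f\cdot\phi(y)\,dx.$$

Now apply (2.5) to $z_h=(\phi_h-\phi^{i(h)})(w_h)$.

*Step 4. A constrained problem.* Let $\psi_h$ minimize $F_h(\psi)=E_h(\psi)+\|\psi-g\|_2^2$ on the closed convex set

$$C_h=\big\{\psi\in H_0^1(\Omega)^k:\ |\psi(x)-\psi(x')|\le|w_h(x)-w_h(x')|\text{ for a.e. }(x,x')\big\}.$$

The essential range of $(w_h,\psi_h)$ is the graph of a 1-Lipschitz map. By Kirszbraun's theorem, $\psi_h=T_h(w_h)$ with $T_h$ 1-Lipschitz on $\mathbb R^k$, and the boundary condition forces $T_h(0)=0$. Put $\phi_h=\mathrm{id}-T_h$. Since $w_h\in C_h$,

$$0\ge F_h(\psi_h)-F_h(w_h)\ge\|\psi_h-w_h\|_2^2-2\Big[E_h(w_h,\phi_h(w_h))-\int(g-w_h)\cdot\phi_h(w_h)\,dx\Big].$$

By (2.6), $\psi_h\to y$ in $L^2$.

*Step 5. The kernel.* Let $p(t)=\sqrt{1+(t^+)^2}-1$, which is convex and $C^1$, with $0\le p'\le1$. For fixed $h$, let $\psi_{h,M}$ minimize the convex functional

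$$F_h(\psi)+M\iint p\big(|\psi(x)-\psi(x')|^2-|w_h(x)-w_h(x')|^2\big)\,dx\,dx'.$$

As $M\to\infty$ these minimizers are bounded in $H_0^1$, and their weak limits minimize $F_h$ on $C_h$. Hence $\psi_{h,M}\to\psi_h$ in $L^2$. The Euler equation of $\psi_{h,M}$ is that of $F_h+Q_\kappa$, where

$$\kappa(x,x')=Mp'\big(|\psi_{h,M}(x)-\psi_{h,M}(x')|^2-|w_h(x)-w_h(x')|^2\big)\in[0,M].$$

Thus $\psi_{h,M}=R_{E_h+Q_\kappa}g$, and it suffices to take $M=M_h$ large. □

The next lemma uses the known mechanism of thin conducting fibres (see [3], [10]). We prove it in the form we need.

LEMMA 2.5. — *Let $u$ be a conductivity with $u,1/u\in L^\infty$, and let $\kappa\ge0$ be bounded. There are $u_h\in L^\infty$, with $u_h\ge u$ and $|\{u_h\ne u\}|\to0$, such that $E_{u_h}$ Γ-converges to $E_u+Q_\kappa$.*

*Proof.* — Let $P_i$ be finitely many disjoint closed cubes in $\Omega$, and let $c_{il}\ge0$. Define

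$$E'(\psi)=E_u(\psi)+\sum_{i<l}c_{il}|\psi_i-\psi_l|^2$$

if $\psi$ equals a constant $\psi_i$ on each $P_i$, and $E'(\psi)=+\infty$ otherwise. We first approximate $E'$.

Since $n\ge3$, the pairs of cubes can be joined in $\Omega\setminus\bigcup P_i$ by disjoint smooth simple arcs, of lengths $\ell_{il}$. We take each arc straight near its ends, where it meets the interior of a face orthogonally. Let $T_{il}^\rho$ be the tube of radius $\rho$ around it. The tube is parametrized by $(s,w)\in(0,\ell_{il})\times B_\rho$, with $B_\rho\subset\mathbb R^{n-1}$, and the distortion is $1+O(\rho)$. Set

$$u_\rho=u+\rho^{-n}\sum_i1_{P_i}+\sum_{i<l}\frac{c_{il}\ell_{il}}{|B_\rho|}1_{T_{il}^\rho}.$$

Let $\psi_\rho\to\psi$ with bounded energy. Then $\psi_\rho$ converges weakly in $H_0^1$, and $\psi$ is constant on each $P_i$. By the trace inequality, the mean of $\psi_\rho$ on an end of a tube differs by $O(\rho^{1/2})$ from its mean on the adjacent cube. Jensen's inequality in the tubes gives $\liminf E_{u_\rho}(\psi_\rho)\ge E'(\psi)$.

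For the upper bound we may assume, by truncation, that $\psi\in D(E')$ is bounded. Since $n-1\ge2$, there are cut-off functions $\zeta_\rho(w)\in[0,1]$, equal to $1$ on $B_\rho$ and to $0$ outside $B_{\sqrt\rho}$, which tend to zero in $H^1(\mathbb R^{n-1})$. In $T_{il}^{\sqrt\rho}$ we replace $\psi$ by $\psi+\zeta_\rho(a_{il}-\psi)$, where $a_{il}(s)$ interpolates affinely between $\psi_i$ and $\psi_l$. The correction vanishes on the boundary of this tube and tends to zero in $H^1$. The energies therefore converge to $E'(\psi)$, and $E_{u_\rho}$ Γ-converges to $E'$.

Now let $Z_i$ be the cells of a grid of side $\delta$ which are contained in $\Omega$, and let $P_i$ be the concentric cubes of side $t\delta$. Let $c_{il}$ be the integral of $\kappa$ on $(Z_i\times Z_l)\cup(Z_l\times Z_i)$. On $D(E')$ the Poincaré inequality gives

$$\|\psi-\psi_i\|_{L^2(Z_i)}\le C(t)\,\delta\,\|D\psi\|_{L^2(Z_i)}.$$

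Let $t=t(\delta)\to0$ so slowly that $C(t)\delta\to0$. Along any sequence of bounded energy converging to $\psi$, the discrete sum in $E'$ then converges to $Q_\kappa(\psi)$.

Moreover, any $\psi\in C_c^\infty(\Omega)$ can be made constant on the $P_i$ by changing it only on the doubled cubes and keeping its gradient bounded. These modifications converge to $\psi$ in $H_0^1$. By density, $E'$ Γ-converges to $E_u+Q_\kappa$ as $\delta\to0$. Since $|\bigcup P_i|\to0$, a diagonal argument based on Theorem 1.1 concludes the proof. □

The modification in Lemma 2.5 changes $1/u$ arbitrarily little in $L^1$. Lemmas 2.3–2.5 and Theorem 1.1 i) therefore give the following result.

PROPOSITION 2.6. — *Under assumption (2.2) there are conductivities $u_h$, with $u_h,1/u_h\in L^\infty$, which satisfy (2.3) and $R_{E_{u_h}}(y+f)\to y$ in $L^2$.*

THEOREM 2.7. — *Let $n\ge3$. A pair $(E,\mu)$ is attainable if and only if $E$ is a Markov form, $D(E)\subset BV$, and (2.1) holds. In this case the conductivities can be chosen with $u_h,1/u_h\in L^\infty$ and $1/u_h\to\mu^a$ in measure.*

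*Proof.* — Necessity is Proposition 2.1. Conversely, let $(g_i)$ be a sequence of bounded functions which is dense in $L^2$. Fix $k$ and put

$$g=(g_1,\dots,g_k),\qquad y=R_Eg,\qquad f=g-y.$$

Then $y$ and $f$ are bounded, and the Euler equation gives $E(y,\phi(y))=\int f\cdot\phi(y)$. Thus (2.1) implies (2.2).

By Proposition 2.6 and a diagonal argument in $k$, there are $u_h$ which satisfy (2.3) and $R_{E_{u_h}}g_i\to R_Eg_i$ for every $i$. By Theorem 1.1, $E$ is the only Γ-cluster point of $(E_{u_h})$, and so it is the limit. □

THEOREM 2.8. — *Let $n\ge3$. The completion $\widehat U_c$ consists of the Markov forms $E$, with $D(E)\subset BV$, which satisfy (1.2) for all $k\ge1$, $y\in D(E)^k$ and $\phi\in\mathcal K_k$.*

*Proof.* — Necessity follows from (2.1) and the Cauchy–Schwarz inequality.

Conversely, let $\mathcal M_c$ be the compact convex set of nonnegative measures on $\overline\Omega$ of mass at most $c$. We look for $\mu\in\mathcal M_c$ satisfying (2.1), arguing as in Maurey's factorization theorem [14]. By (1.3), we need all the continuous affine functions

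$$L_{y,\phi,\theta}(\mu)=2\int\theta\,dV_\phi(y)-\int\theta^2d\mu-E(y,\phi(y))$$

to be nonpositive at $\mu$. By compactness and separation, it suffices that each finite positive combination of them be nonpositive somewhere in $\mathcal M_c$. Since $tL_{y,\phi,\theta}=L_{y,t\phi,\sqrt t\theta}$, we need only consider sums.

Given finitely many triples $(y^i,\phi^i,\theta_i)$, let $y=(y^i)_i$, let $\phi$ be the product of the fields $\phi^i$, and let $\theta^2=\sum\theta_i^2$. For Sobolev maps $v=(v^i)_i$ we have $\sum\theta_i|Dv^i|_{\phi^i}\le\theta|Dv|_\phi$. Using this along an optimal sequence for $V_\phi(y)$, we get from Theorem 1.2

$$\sum_iL_{y^i,\phi^i,\theta_i}\le L_{y,\phi,\theta}.$$

If $x_0$ is a maximum point of $\theta$, then (1.2) gives

$$L_{y,\phi,\theta}(c\delta_{x_0})\le c^{-1}V_\phi(y)(\overline\Omega)^2-E(y,\phi(y))\le0.$$

Hence the required $\mu$ exists, and $(E,\mu)$ is attainable. The conductivities of Theorem 2.7 belong to $U_c$ after multiplication by $\max\{1,c^{-1}\int dx/u_h\}$, and this factor tends to $1$. □

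We return to (1.1), with cost $J(u,y)$ and state functional $E_u(y)-2\int fy$. We assume that:

- $f\in L^\infty(\Omega)$;
- $j$ is a Carathéodory function with $|j(x,s)|\le a(x)+b|s|$, where $a\in L^1$;
- $\beta:[0,\infty)\to\mathbb R$ is convex and continuous, and $\beta^\infty=\lim_{t\to\infty}\beta(t)/t$ is finite.

COROLLARY 2.9. — *Under these assumptions the relaxed problem of (1.1), in the sense of [4], is*

$$\min\Big\{\mathcal B(E)+\int_\Omega j(x,y)\,dx:\ E\in\widehat U_c,\ y\in\operatorname{argmin}\Big[E(\cdot)-2\int_\Omega f\,\cdot\Big]\Big\},$$

*where*

$$\mathcal B(E)=\min\Big\{\int_\Omega\beta(\mu^a)\,dx+\beta^\infty\mu^s(\overline\Omega):\ \mu(\overline\Omega)\le c,\ (E,\mu)\text{ satisfies (2.1)}\Big\}.$$

*Proof.* — The functional of $\mu$ is weakly\* lower semicontinuous (see [8]), and the set on which it is minimized is compact and nonempty. By Proposition 2.1, $\mathcal B(E)+\int j(x,y)$ is a lower bound for the lower semicontinuous envelope of $J$.

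For an optimal $\mu$ take the sequence of Theorem 2.7, rescaled as above. Since $\beta(t)-\beta^\infty t=o(t)$, Vitali's theorem and (2.3) give $\int\beta(1/u_h)\to\mathcal B(E)$. The envelope is thus identified.

It remains to check the hypotheses of [4, Theorem 2.6]. The state functionals are lower semicontinuous and equi-coercive, and every relaxed one has a unique minimum point. The part of $J$ which depends on $y$ is continuous and independent of $u$. Finally $u\mapsto E_u$ is one-to-one, because for $\zeta\in C_c^\infty(\Omega)$

$$\varepsilon^2\big[E_u(\zeta\cos(x_1/\varepsilon))+E_u(\zeta\sin(x_1/\varepsilon))\big]\to\int u\zeta^2dx.\qquad\square$$

*Remark 2.10.* — The proof of Proposition 2.1 also applies to symmetric matrix coefficients whose least eigenvalue is $u_h$. Anisotropic controls therefore give no further pairs. The assumption $n\ge3$ enters through Lemma 2.5, which has no planar analogue (see Briane and Casado-Díaz [7]). We do not determine $\widehat U_c$ for $n=2$.

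## 3. Some examples

The direct analogue of the one-dimensional relaxed energy is the Markov form

$$E^\mu(y)=I(|Dy|,\mu)\quad\text{if }y\in BV,\qquad E^\mu(y)=+\infty\quad\text{otherwise}.$$

For linear fields $\phi$, condition (2.1) says exactly that $E\ge E^\mu$. The pair $(E^\mu,\mu)$ satisfies (2.1) for all fields. This follows from the chain rule in $BV$ and from the inequality

$$d_\phi(a,b)^2\le\big(\phi(a)-\phi(b)\big)\cdot(a-b),$$

obtained by integration along the segment $[a,b]$. So $E^\mu$ is the least energy attainable with resistivity $\mu$. Our first example shows that, when $\mu$ does not charge interfaces, every larger Markov form is attainable too.

PROPOSITION 3.1. — *Assume that $\mu$ vanishes on Borel sets of finite $\mathcal H^{n-1}$ measure. Then $(E,\mu)$ is attainable if and only if $E$ is a Markov form and $E\ge E^\mu$.*

*Proof.* — Only sufficiency needs proof. Let $y\in D(E)^k$ and $\phi\in\mathcal K_k$. By Nash's embedding theorem [16] there is a smooth $\Psi:\mathbb R^k\to\mathbb R^N$ with $\Psi(0)=0$ and $D\Psi^TD\Psi=S_\phi$.

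Choose $C$ with $D\phi^TD\phi\le CS_\phi$. For small $t>0$ the map $\big(\mathrm{id}-t\phi,\sqrt{2t-Ct^2}\,\Psi\big)$ is 1-Lipschitz, so

$$E(y-t\phi(y))+(2t-Ct^2)E(\Psi(y))\le E(y).$$

Expanding and letting $t\to0$, we get $E(y,\phi(y))\ge E(\Psi(y))\ge E^\mu(\Psi(y))$. Since $Dy\ll\mu$, the measure $Dy$ has no jump part. The chain rule then gives $|D\Psi(y)|=V_\phi(y)$, and (2.1) follows. □

At a jump, $|D\Psi(y)|$ measures a chord, while $V_\phi(y)$ measures a geodesic. The second example shows that the resulting loss can be unbounded.

PROPOSITION 3.2. — *There are a finite measure $\mu$ and a Markov form $E\ge E^\mu$ such that $E\notin\widehat U_c$ for every $c>0$. In particular $|Dy|(\overline\Omega)^2\le\mu(\overline\Omega)E(y)$, and yet $\int dx/u_h\to\infty$ whenever $E_{u_h}$ Γ-converges to $E$.*

*Proof.* — *Step 1. A finite-dimensional form.* Fix $N\ge1$. To each pair $\{\omega,\bar\omega\}$ of opposite vertices of $\{0,1\}^N$ we assign a closed cube in $\Omega$, the cubes being congruent and disjoint. We cut this cube into an even number of equal parallel slabs and give them alternately to two sets $A_\omega$ and $A_{\bar\omega}$.

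Let $L$ be the area of the interface between these two sets, and let $L_0$ be the area of the remaining part of $\partial A_\omega$. We use so many slabs that $L\ge NL_0$. Let $\mu_N$ be the sum of the normalized area measures on the $2^{N-1}$ interfaces and on the $2^N$ remaining parts. Its mass is $3\cdot2^{N-1}$.

For $y=\sum t_\omega1_{A_\omega}$ set

$$E_N(y)=L^2\sum_{\text{edges }\{\omega,\omega'\}}|t_\omega-t_{\omega'}|^2+L_0^2\sum_\omega t_\omega^2,$$

and let $E_N=+\infty$ on all other functions. This is a Markov form. On its domain, $E^{\mu_N}$ is given by the same expression with the diagonals $\{\omega,\bar\omega\}$ in place of the edges. By Enflo's inequality [12], which is immediate from the Walsh expansion, the sum over the diagonals is at most the sum over the edges. Hence $E_N\ge E^{\mu_N}$.

*Step 2. A monotone field.* Let $\|\cdot\|$ be the $\ell^{3/2}$ norm of $\mathbb R^N$. It satisfies (see [2])

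$$\|a+b\|^2+\|a-b\|^2\ge2\|a\|^2+\|b\|^2.$$

Mollifying $\|\cdot\|^2$ and subtracting a constant, we obtain a smooth even function $W$ with

$$W(0)=0,\qquad D^2W\,b\cdot b\ge\|b\|^2,\qquad W\le2\|\cdot\|^2\text{ on }\{-1,0,1\}^N.$$

Let $k=2^N$, let $(e_\omega)$ be the canonical basis of $\mathbb R^k$, and let $P:\mathbb R^k\to\mathbb R^N$ be the linear map with $Pe_\omega=\omega$. Let $\Delta$ be the simplex whose vertices $z_i$ are the origin and the $e_\omega$, and let $\lambda_i$ be its barycentric coordinates. Put

$$W_i(z)=W(P(z-z_i)),\qquad\phi_0=\sum_i\big(\lambda_i\nabla W_i-W_i\nabla\lambda_i\big).$$

This use of uniform convexity is modelled on Pisier's martingale inequality [17]. The cross terms in $D\phi_0$ are skew-symmetric, so on $\Delta$

$$D\phi_0\,\xi\cdot\xi=\sum_i\lambda_iD^2W_i\,\xi\cdot\xi\ge\|P\xi\|^2.$$

Moreover $\phi_0(z_i)\cdot(z_i-z_l)=W(P(z_i-z_l))$.

Let $\zeta\in C_c^\infty(\mathbb R^k)$ equal $1$ near $\Delta$, and take $\pi$ from (1.4) for $K=\Delta$ and a small neighbourhood $O$. For $M$ large, the field

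$$\phi=\zeta\,(\phi_0-\phi_0(0))+\mathrm{id}+M\pi$$

belongs to $\mathcal K_k$ and satisfies $D\phi\,\xi\cdot\xi\ge\|P\xi\|^2$ everywhere. Therefore

$$d_\phi(e_\omega,e_{\bar\omega})\ge N^{2/3},\qquad(\phi(z_i)-\phi(z_l))\cdot(z_i-z_l)\le4\|P(z_i-z_l)\|^2+2.$$

For $y=\sum e_\omega1_{A_\omega}$ we obtain $V_\phi(y)(\overline\Omega)\ge2^{N-1}LN^{2/3}$ and $E_N(y,\phi(y))\le9N2^NL^2$. Thus

$$\frac{V_\phi(y)(\overline\Omega)^2}{E_N(y,\phi(y))}\ge\frac{N^{1/3}}{54}\,\mu_N(\overline\Omega).\tag{3.1}$$

*Step 3. Conclusion.* Both (3.1) and $E_N\ge E^{\mu_N}$ are preserved when $(E_N,\mu_N)$ is replaced by $(tE_N,\mu_N/t)$. We carry out the construction in disjoint balls $B_r\subset\Omega$, $r=1,2,\dots$, with $N=r^9$ and with the mass normalized to $r^{-2}$.

Let $\mu$ be the sum of the measures. Let $E$ be the direct sum of the forms, equal to $+\infty$ on functions which do not vanish outside $\bigcup B_r$. Then $E$ is a Markov form, and $E\ge E^\mu$ by the lower semicontinuity of $E^\mu$. If $E$ belonged to $\widehat U_c$, then (1.2) and (3.1) would give $c\ge r/54$ for every $r$. □

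In the last example the control is eliminated altogether. Let $f\in L^\infty(\Omega)$ be nonnegative. For $y\in L^1(\Omega)$ and $t>0$, let $P_y(t)$ be the perimeter of $\{y>t\}$ in $\mathbb R^n$, and let $F_y(t)=\int_{\{y>t\}}f\,dx$.

PROPOSITION 3.3. — *A function $y\in L^1(\Omega)$ minimizes $E(\cdot)-2\int f\,\cdot$ for some $E\in\widehat U_c$ if and only if*

$$y\ge0,\qquad\int_0^\infty\frac{P_y(t)^2}{F_y(t)}\,dt\le c.\tag{3.2}$$

The necessity of (3.2) is a level set estimate of the kind used by Talenti [18]. The point is that it is also sufficient.

*Proof.* — For nonnegative $y\in BV$ and $\phi\in\mathcal K_1$, the coarea formula and Fubini's theorem give

$$V_\phi(y)=\int_0^\infty\sqrt{\phi'(t)}\,|D1_{\{y>t\}}|\,dt,\qquad\int_\Omega f\phi(y)\,dx=\int_0^\infty\phi'F_y\,dt.\tag{3.3}$$

Let $y$ be the state of some $E\in\widehat U_c$. Comparison with $|y|$ and uniqueness show that $y\ge0$. By (1.2), (3.3) and the Euler equation,

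$$\Big(\int_0^\infty\alpha P_y\,dt\Big)^2\le c\int_0^\infty\alpha^2F_y\,dt$$

for $\alpha=\sqrt{\phi'}$. Since $P_y$ and $F_y$ are integrable, this extends to every bounded Borel function $\alpha\ge0$. Taking $\alpha=\min\{P_y/F_y,M\}$ and letting $M\to\infty$, we get (3.2).

Conversely, assume (3.2). The set of states is closed in $L^1$, because $\widehat U_c$ is compact. Since truncation preserves (3.2), we may assume that $y$ is bounded. By the Cauchy–Schwarz inequality $P_y$ is integrable, so $y\in BV$. The measure

$$\mu=\int_0^\infty\frac{P_y(t)}{F_y(t)}\,|D1_{\{y>t\}}|\,dt$$

has mass at most $c$. At almost every level with $P_y>0$ we have

$$2\theta\sqrt{\phi'}-\theta^2P_y/F_y\le\phi'F_y/P_y.$$

Integrating and using (1.3) and (3.3), we obtain (2.2).

Let $E$ be a Γ-cluster point of the energies given by Proposition 2.6. Rescaling as before shows that $E\in\widehat U_c$, and we have $R_E(y+f)=y$. Thus $E(y,\psi)=\int f\psi$ for all bounded $\psi\in D(E)$. So $y$ minimizes $E(\cdot)-2\int f\,\cdot$ among bounded functions and, by truncation, among all functions. □

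For instance, when $\beta=0$ and $f\ge0$, the relaxed problem of (1.1) takes the form

$$\min\Big\{\int_\Omega j(x,y)\,dx:\ y\ge0,\ \int_0^\infty\frac{\operatorname{Per}(\{y>t\})^2}{\int_{\{y>t\}}f\,dx}\,dt\le c\Big\}.$$

## References

[1] AVILES (P.) and GIGA (Y.). — *Variational integrals on mappings of bounded variation and their lower semicontinuity*, Arch. Rational Mech. Anal. **115** (1991), pp. 201-255.

[2] BALL (K.), CARLEN (E. A.) and LIEB (E. H.). — *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. **115** (1994), pp. 463-482.

[3] BELLIEUD (M.) and BOUCHITTÉ (G.). — *Homogenization of elliptic problems in a fiber reinforced structure. Non local effects*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. **26** (1998), pp. 407-436.

[4] BELLONI (M.), BUTTAZZO (G.) and FREDDI (L.). — *Completion by Gamma-convergence for optimal control problems*, Ann. Fac. Sci. Toulouse Math. (6) **2** (1993), pp. 149-162.

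[5] BOŁBOTOWSKI (K.) and BOUCHITTÉ (G.). — *Optimal design versus maximal Monge-Kantorovich metrics*, Arch. Rational Mech. Anal. **243** (2022), pp. 1449-1524.

[6] BOUCHITTÉ (G.), MATTEI (O.), MILTON (G. W.) and SEPPECHER (P.). — *On the forces that cable webs under tension can support and how to design cable webs to channel stresses*, Proc. Roy. Soc. A **475** (2019), 20180781.

[7] BRIANE (M.) and CASADO-DÍAZ (J.). — *Asymptotic behaviour of equicoercive diffusion energies in dimension two*, Calc. Var. Partial Differential Equations **29** (2007), pp. 455-479.

[8] BUTTAZZO (G.). — *Semicontinuity, relaxation and integral representation in the calculus of variations*, Pitman Res. Notes Math. Ser. **207**, Longman, Harlow (1989).

[9] BUTTAZZO (G.) and FREDDI (L.). — *Functionals defined on measures and applications to non equi-uniformly elliptic problems*, Ann. Mat. Pura Appl. **159** (1991), pp. 133-149.

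[10] CAMAR-EDDINE (M.) and SEPPECHER (P.). — *Closure of the set of diffusion functionals with respect to the Mosco-convergence*, Math. Models Methods Appl. Sci. **12** (2002), pp. 1153-1176.

[11] DAL MASO (G.). — *An introduction to Γ-convergence*, Birkhäuser, Boston (1993).

[12] ENFLO (P.). — *On the nonexistence of uniform homeomorphisms between $L_p$-spaces*, Ark. Mat. **8** (1969), pp. 103-105.

[13] FONSECA (I.) and MÜLLER (S.). — *Relaxation of quasiconvex functionals in $BV(\Omega,\mathbb R^p)$ for integrands $f(x,u,\nabla u)$*, Arch. Rational Mech. Anal. **123** (1993), pp. 1-49.

[14] MAUREY (B.). — *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*, Astérisque **11** (1974).

[15] MOSCO (U.). — *Composite media and asymptotic Dirichlet forms*, J. Funct. Anal. **123** (1994), pp. 368-421.

[16] NASH (J.). — *The imbedding problem for Riemannian manifolds*, Ann. of Math. **63** (1956), pp. 20-63.

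[17] PISIER (G.). — *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), pp. 326-350.

[18] TALENTI (G.). — *Elliptic equations and rearrangements*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. **3** (1976), pp. 697-718.
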